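# Corner Completion: Learning Tensor Networks of Unknown Structure from Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Tensor trains and tree tensor networks can be learned from value queries in polynomial time if the learner is told how the variables are arranged. Finding the best arrangement is NP-hard, and worst-case learning without it has required exponential time. We propose a method, called *corner completion*, that never searches for the arrangement. It exactly recovers every rank-$r$ tree tensor network in $n$ variables of individual degree $d$ in time $(nd)^{O(\log 2r)}$, which is polynomial for bounded rank. The same method learns bounded-read arithmetic formulas in polynomial time, constant-depth sum-product networks in quasi-polynomial time, and tree-shaped sum-product networks of any depth in time $2^{n^{o(1)}}$. A ridge-regularized version works with finite precision and needs no condition number. We also show that the choice of queries matters: under a standard cryptographic assumption, Boolean queries and random examples do not suffice even for rank 11.

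## 1 Introduction

Many models of high-dimensional functions pass short vectors along a tree. Examples are tensor trains, read-once branching programs, convolutional arithmetic circuits [Cohen et al., 2016] and the generating functions of latent tree models. Each edge of the tree splits the variables into two groups, across which the function has low rank. This is the basis of polynomial-time query algorithms for automata and their relatives [Angluin, 1987; Beimel et al., 2000; Klivans and Shpilka, 2006], and of tensor cross approximation [Oseledets and Tyrtyshnikov, 2010].

These algorithms must be given the order of the variables, or the tree. The requirement is serious. The polynomial $\prod_{i\le n/2}(x_{2i-1}+x_{2i})$ has rank 2 in one order and rank $2^{n/2}$ in another. Bhargava et al. [2024] proved that finding an optimal order is NP-hard, and gave algorithms for generic and random instances. To our knowledge, no subexponential worst-case learner was known for an unknown order, with any kind of hypothesis. For mixtures of trees and for sum-product networks [Poon and Domingos, 2011], a good order may not even exist.

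In this paper, we show that the structure is not needed. Among any $O(\log r)$ variables, some split is rank deficient, and it can be found by exhaustive search. The splits found for different sets need not fit into one tree. By a symmetry argument, each of them lets us compute one corner of a small box of inputs from the other corners. We chain these local rules into a deep network that computes the target exactly. The results are as follows.

- We learn every tree tensor network of unknown structure in time $(nd)^{O(\log 2r)}$, with nonadaptive queries and no genericity assumption on the target. The output is an arithmetic circuit.
- The method needs only local rank deficiency. It therefore also covers networks that read each variable several times, mixtures with different trees, and sum-product networks. For tree tensor networks, polynomially many bits per answer suffice.
- With only Boolean queries, learning read-once branching programs of unknown order is cryptographically hard at constant width, whatever the form of the hypothesis.

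## 2 Learning Problem and its Algorithm

The target is a polynomial $g\in\mathbb F[x_1,\dots,x_n]$ of degree at most $d\ge1$ in each variable. We write $D=nd$ and $[n]=\{1,\dots,n\}$. The learner may query $g$ at points of $\mathbb F^n$ and must output an arithmetic circuit for $g$. As is customary, a finite field that is too small is replaced by an extension. Time is counted in field operations.

A **tree tensor network** of rank $r$ is a rooted binary tree with the following data.

- Each leaf outputs either a constant vector in $\mathbb F^r$ or a vector of $r$ polynomials in one variable, which is called its label.
- Each internal node applies a bilinear map $\mathbb F^r\times\mathbb F^r\to\mathbb F^r$ to the outputs of its children.

The network computes the first coordinate at the root. It is *read-$c$* if each variable labels at most $c$ leaves. Tensor trains, also called read-once oblivious algebraic branching programs, are the read-once networks whose internal nodes form a path. An arithmetic formula is a network of rank 2 in which each node outputs $(\text{value},1)$.

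A **sum-product network** of size $s$ is a tree whose $s$ leaves are univariate polynomials. A sum node takes an arbitrary linear combination of its children. A product node multiplies children whose sets of variables, or *scopes*, are disjoint. The *product depth* is the largest number of product nodes on a path from the root to a leaf. For $d=1$ these are the syntactically multilinear formulas.

The learner knows only $n$, $d$ and the numerical parameters of the class.

### 2.1 Algorithm Description

The method has three ingredients.

**(i) Redundant corners.** Take two vectors of indeterminates $x,y$. For $T\subseteq[n]$, let
$$G_T(x,y)=g(x_T,y_{[n]\setminus T})$$
be the value at the hybrid that uses $x$ on $T$ and $y$ elsewhere. For disjoint $A,B,C\subseteq[n]$, define the *box matrix*
$$M_{A,B\mid C}=\big(G_{C\cup I\cup J}\big)_{I\subseteq A,\;J\subseteq B}.$$
Its rank over $\mathbb F(x,y)$ does not depend on $C$, because changing $C$ only renames indeterminates.

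A pair of nonempty sets $(A,B)$ is *deficient* if this rank is less than $2^{\min(|A|,|B|)}$. We call $g$ **$k$-deficient** if every set of $k$ variables contains a deficient pair. We assume $2\le k\le n$, since for $k>n$ plain interpolation meets our bounds.

Put the row $I=A$ and the column $J=B$ last:
$$M_{A,B\mid C}=\begin{pmatrix}Q&v\\u^\top&G_{C\cup A\cup B}\end{pmatrix}.\tag{1}$$
We will show that, for a deficient pair, $Q$ has the same rank $\rho$ as the whole matrix. If $Q_{\mathcal I,\mathcal J}$ is a nonsingular $\rho\times\rho$ submatrix, it follows that
$$G_{C\cup A\cup B}=u_{\mathcal J}^\top\,Q_{\mathcal I,\mathcal J}^{-1}\,v_{\mathcal I}.\tag{2}$$
The right side is read as $0$ when $\rho=0$.

**(ii) A narrow network of hybrids.** Of the $2^n$ hybrids we keep only a few. For a $k$-set $S$, put $T(S)=[\min S-1]\cup S$, and let
$$\mathcal T=\{T:|T|<k\}\ \cup\ \{T(S):|S|=k\}.$$
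This family contains $[n]$. A *candidate* for $S$ is a triple $(A,B,C)$ with $A,B\subseteq S$ disjoint and nonempty, and $C=T(S)\setminus(A\cup B)$. The corner of its box matrix is $G_{T(S)}$. Every other entry is indexed by a smaller member of $\mathcal T$ (Lemma 2). Thus (2) computes all the retained hybrids from those with $|T|<k$.

**(iii) Fitting and evaluation.** Fix disjoint sets $\Omega_0,\Omega_1\subseteq\mathbb F$, each of size $N\ge 2nd(5n)^k/\delta$. The learner performs three steps.

1. Draw $a\in\Omega_0^n$ and $b\in\Omega_1^n$ uniformly and independently.
2. For each $T$ with $|T|<k$, interpolate the polynomial $G_T(x,a)$. In coordinate $i$, use $d+1$ fixed nodes that include $a_i$ and $b_i$.
3. Query $G_{T(S)}(b,a)$ for every $k$-set $S$. For each $S$, select a candidate whose matrix at $(b,a)$ has rank $\rho<2^{\min(|A|,|B|)}$. Select also a nonsingular $\rho\times\rho$ submatrix of its block $Q(b,a)$.

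The matrix in (2) may be singular at some inputs, so we eliminate divisions as in Strassen [1973]. On input $x$, the hypothesis sets $z=b+\theta(x-b)$ and works in $\mathbb F[\theta]/(\theta^{D+1})$. It computes $G_T(z,a)$ for $T\in\mathcal T$ in order of increasing size, using Step 2 and the selected rules (2). It returns the sum of the coefficients of $G_{[n]}(z,a)$.

## 3 Recovery Guarantees and Hardness

We first treat exact answers, then answers of finite precision, and finally Boolean queries.

### 3.1 Exact Recovery Analysis

**Theorem 1 (Recovery from local rank deficiency).** *Let $g$ be $k$-deficient. Corner completion makes at most $\sum_{j\le k}\binom nj d^j$ nonadaptive queries and runs in time $(nd)^{O(k)}$. With probability at least $1-\delta$, it outputs a division-free circuit that computes $g$.*

Appendix A contains the proof. The learner uses only interpolation and Gaussian elimination on its answers. Over $\mathbb Q$, its bit complexity is therefore polynomial in $(nd)^k$, $\log(1/\delta)$ and the length of the answers.

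The next theorem bounds $k$ for the models of Section 2.

**Theorem 2 (Deficiency of networks).** *Let $h=\lfloor\log_2r\rfloor+1$. Over any field, each of the following polynomials is $k$-deficient for a value of $k$ that depends only on the displayed parameters.*

| | Model | $k$ |
|---|---|---|
| (a) | Read-once tree tensor network of rank $r$ | $3h$ |
| (b) | Read-$c$ tree tensor network of rank $r$ | $4c^2(5c^2)^c\,h$ |
| (c) | Sum of $s$ networks as in (a), with different trees | $O(h^2\log(2sh))$ |
| (d) | Sum-product network of size $s$ and constant product depth $\Delta$ | $O(\log^{\Delta+1}(2s))$ |
| (e) | Sum-product network of size $s$ and any depth | $2^{O(\sqrt{\log 2s})}$ |

The proof appears in Appendix B. Suppose that $d,r,s$ are polynomial in $n$ and $c$ is constant. Then the learning time is quasi-polynomial in (a)–(d) and $2^{n^{o(1)}}$ in (e). It is polynomial in (a) and (b) when $r$ is constant. In particular, read-$c$ arithmetic formulas are learnable in polynomial time for every fixed $c$.

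For the class of all $k$-deficient polynomials, the exponent in Theorem 1 has the right order. A multilinear polynomial of degree at most $j$ is $(2j+2)$-deficient, since the alternating sum of the rows vanishes when $|A|=|B|=j+1$. Over a finite field, identifying a random such polynomial takes at least $\binom nj$ queries in that field.

When $d=1$, every query is a corner of the box $\prod_i\{a_i,b_i\}$. This gives a smoothed result for Boolean inputs.

**Corollary 1.** *Let $f:\{0,1\}^n\to\mathbb R$ have a $k$-deficient multilinear extension, and let $0<\sigma<1/2$. For each coordinate, draw the two flip probabilities of a binary channel independently and uniformly from $N$ equally spaced values in $[0,\sigma]$. Let $\tilde f(z)$ be the expectation of $f$ after the bits of $z$ pass independently through these channels. With probability at least $1-\delta$, we can recover $\tilde f$ exactly in time $n^{O(k)}$ from its values at the indicator vectors of $\mathcal T$, without knowing the channels.*

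### 3.2 Stability Analysis

Over $\mathbb R$, the matrix inverted in (2) can be arbitrarily ill-conditioned. We therefore replace (2) by
$$u^\top Q^\top(QQ^\top+\lambda^2I)^{-1}v.\tag{3}$$
If rows are viewed as nodes and columns as samples, this is the ridge decoder with which Suzuki et al. [2020] restore a pruned node from the retained ones.

**Theorem 3 (Recovery with finite precision).** *Let $g$ be a real $k$-deficient polynomial. Suppose that each query in $[-1,1]^n$ is answered with an adversarial error of at most $\eta>0$, where*
$$\log(\varepsilon/\eta)\ \ge\ C_0\,2^k k\,n^2d\,\log(nd/\delta)$$
*for a universal constant $C_0$. There is a learner running in time $(nd)^{O(k)}\delta^{-O(1)}$ whose hypothesis $\hat g$ can be evaluated in time $(nd)^{O(k)}$ and satisfies*
$$\Pr\big[\,|\hat g(x)-g(x)|>\varepsilon\,\big]\le\delta\qquad\text{for every }x\in[-1,1]^n.$$

The learner and its analysis are in Appendix C. In case (a) we have $2^k\le8r^3$, so polynomially many bits suffice regardless of the singular values of the target.

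Exponentially small error is necessary for a guarantee at every point. The $2^n$ rank-one polynomials $\prod_i(1\pm x_i)/2$ are nonnegative on the cube and sum to one. At each query, the answer $0$ is thus admissible for all but $1/\eta$ of them. Distinguishing each of them from zero takes $\Omega(\eta2^n)$ queries.

### 3.3 Hardness with Boolean Queries

An oblivious read-once branching program of width $w$ reads its Boolean variables in a fixed order and has at most $w$ states in each layer. Its multilinear extension is a tensor train of rank $w$. For a known order, these programs are learnable in polynomial time under any distribution, from Boolean membership queries and random examples [Angluin, 1987; Gavaldà and Guijarro, 1995]. For an unknown order this fails under the following assumption.

**Assumption 1.** *There is a pseudorandom function family $F_\kappa:\{0,1\}^m\to\{0,1\}$ whose members have Boolean formulas of size polynomial in $m$.*

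This follows, for example, from the decisional Diffie–Hellman assumption [Naor and Reingold, 2004].

**Theorem 4 (Boolean queries do not suffice).** *Under Assumption 1, no polynomial-time algorithm learns oblivious read-once branching programs of width 11 and unknown order, to error $1/10$ with probability $9/10$, from Boolean membership queries and random examples. This holds for an explicit input distribution and for arbitrary hypotheses that can be evaluated in polynomial time.*

See Appendix D. Theorems 1 and 2 learn the same programs exactly, in polynomial time, from queries to their multilinear extensions.

## 4 Relation to Existing Work

The closest work is that of Bhargava et al. [2024] on order finding. Their NP-hardness result obstructs learners that must return a tensor train of optimal rank, and their efficient algorithms need a generic or random target. We return a circuit and handle every target. Gavaldà and Guijarro [1995] gave evidence of hardness for unknown orders when the hypothesis must itself be an ordered branching program. Theorem 4 has no such restriction. Its proof combines the repetition of inputs used by Pitt and Warmuth [1990] with a hidden consistency check. The check serves the same purpose as the signatures of Angluin and Kharitonov [1995].

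Table 1 compares our bounds with the reconstruction results known to us. Those algorithms have the advantage of returning a model of the same kind as the target.

| Class | Earlier efficient algorithms | This paper, worst case |
|---|---|---|
| Tensor trains | Known order [Beimel et al., 2000]; generic targets [Bhargava et al., 2024] | $(nd)^{O(\log 2r)}$ |
| Read-$c$ formulas | $c=1$ [Bshouty et al., 1995] | $n^{O_c(1)}$ |
| Multilinear depth-three circuits | Constant top fan-in [Bhargava et al., 2021]; very slowly growing top fan-in [Peleg et al., 2024] | $n^{O(\log^2n)}$ |
| Multilinear formulas | Random formulas [Gupta et al., 2011] | $2^{n^{o(1)}}$ |

*Table 1: Learning models of polynomial size from value queries.*

Several ingredients have precedents. Formula (2) is the skeleton decomposition [Goreinov et al., 1997]. Rank concentration after a shift underlies identity tests for an unknown order [Agrawal et al., 2013; Forbes et al., 2014], but these tests do not reconstruct the polynomial. Draisma and Kuttler [2014] used vanishing minors to express the entries of bounded-rank tensors through entries of small support. Our recursion resembles the moving Hamming ball of Gopalan et al. [2016] for low-sensitivity functions, and the recursion on derivatives of Guo et al. [2019].

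The rank estimates in Theorem 2 adapt lower-bound arguments of Okol'nishnikova [1993], Raz [2009], Raz and Yehudayoff [2009], and Ramya and Rao [2018]; see also Shpilka and Yehudayoff [2010]. Our contribution is to turn such estimates into worst-case learners. Carmosino et al. [2016] and Karchmer [2024] derive learners from Boolean lower bounds, in other models and by other methods.

## 5 Conclusion

Local rank deficiency is enough to learn a polynomial from queries, even when the deficient splits are mutually inconsistent. Tree tensor networks of unknown structure are therefore learnable in polynomial time at bounded rank, and in quasi-polynomial time at polynomial rank. We do not obtain time polynomial in both $n$ and $r$. We also leave open polynomial-time learning from Boolean queries under the uniform distribution, which Theorem 4 does not exclude.

# Appendix

## A Proof of Theorem 1

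### A.1 Preparation of lemmas

The first lemma says that if some row of a box matrix is redundant, then the last row is.

**Lemma 1.** *Let $(A,B)$ be deficient with $|A|+|B|\le k$, and let $M=M_{A,B\mid C}$. There is a vector $w=(w_I)_{I\subseteq A}$ of polynomials of degree at most $R=2^kD$ such that $w^\top M=0$ and $w_A\ne0$. Over $\mathbb R$ we can arrange $\|w_I\|_\infty\le\|w_A\|_\infty=1$ for all $I$, where the norms are taken on $[-1,1]^{2n}$. The same statements hold for columns. Consequently, $\operatorname{rank}Q=\operatorname{rank}M$ and (2) holds.*

*Proof.* Let $\rho=\operatorname{rank}M$, which is less than the number of rows. Take a nonsingular $\rho\times\rho$ submatrix and add one more row. The signed maximal minors of this $(\rho+1)\times\rho$ matrix, padded with zeros, form a nonzero vector $w$ with entries of degree at most $\rho D\le R$. It annihilates the $\rho$ chosen columns. These span the column space, so $w^\top M=0$.

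Choose $I_0$ with $w_{I_0}\ne0$. Over $\mathbb R$, choose it to maximize $\|w_{I_0}\|_\infty$, and rescale that norm to one. Let $E=A\setminus I_0$, and let $\pi$ be the ring automorphism that exchanges $x_i$ and $y_i$ for $i\in E$. Since $\pi(G_T)=G_{T\triangle E}$, applying $\pi$ gives
$$\sum_{I\subseteq A}\pi(w_I)\,M_{I\triangle E,\,J}=0\qquad\text{for all }J\subseteq B.$$
The coefficient of row $A$ in this relation is $\pi(w_{I_0})$. Since $\pi$ preserves degrees and norms, the claim for rows follows. Columns are treated in the same way.

Deleting the last row therefore preserves the rank. The last column remains in the span of the others, so deleting it also preserves the rank. Finally, border $Q_{\mathcal I,\mathcal J}$ by the last row and column. The resulting matrix has order $\rho+1$ and is singular. Its Schur complement vanishes, which is (2). ∎

**Lemma 2.** *If $|S|=k$ and $S'\subsetneq S$, then $T'=[\min S-1]\cup S'$ belongs to $\mathcal T$ and is a proper subset of $T(S)$.*

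*Proof.* Only membership in the case $|T'|\ge k$ needs proof. Let $S''$ consist of the $k$ largest elements of $T'$. Since $|S'|<k$, we have $\min S''<\min S$. Hence $T'$ contains every index below $\min S''$, and $T'=T(S'')$. ∎

### A.2 Proof of Theorem 1

Step 2 queries the grid points that differ from $a$ in fewer than $k$ coordinates. There are $\sum_{j<k}\binom njd^j$ of them, and Step 3 adds at most $\binom nk$ queries. By Lemma 2, the answers include every entry of every candidate matrix at $(b,a)$.

**Ranks are preserved.** There are at most $(3n)^k$ candidates in total. For each, fix a largest nonzero minor of $M$ and one of $Q$. Each minor has degree at most $2^{k/2}D$. By the Schwartz–Zippel lemma, the probability that one of them vanishes at $(b,a)$ is at most
$$2(3n)^k2^{k/2}D/N\le\delta.$$
Assume that none vanishes. Then a candidate passes the rank test in Step 3 exactly when it is deficient. By assumption, every $S$ has such a candidate. By Lemma 1, its block $Q(b,a)$ has a nonsingular submatrix of the required order. For the selected $P=Q_{\mathcal I,\mathcal J}$, we obtain the polynomial identity
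$$\det(P)\,G_{T(S)}=u_{\mathcal J}^\top\operatorname{adj}(P)\,v_{\mathcal I}.\tag{4}$$

**The hypothesis is correct.** Substitute $(z,a)$ in (4), where $z=b+\theta(x-b)$. Write $P(z,a)=P_0+\theta P_1$. The matrix $P_0=P(b,a)$ is nonsingular and does not depend on $x$. Modulo $\theta^{D+1}$,
$$P(z,a)^{-1}=\sum_{j=0}^{D}(-\theta P_0^{-1}P_1)^jP_0^{-1}.$$
Thus (2) holds in the truncated ring and needs no division once $P_0^{-1}$ is stored. By Lemma 2 and induction on $|T|$, every $G_T(z,a)$ with $T\in\mathcal T$ is computed correctly. The polynomial $G_{[n]}(z,a)=g(z)$ has degree at most $D$ in $\theta$. Its coefficients therefore sum to its value at $\theta=1$, which is $g(x)$.

Each member of $\mathcal T$ costs $(d+1)^{O(k)}\operatorname{poly}(D)$ operations, both in fitting and in evaluation. The total is $(nd)^{O(k)}$. ∎

### A.3 Proof of Corollary 1

Let $g$ be the multilinear extension of $f$. Let $a_i$ and $b_i$ be the probabilities that channel $i$ outputs 1 on inputs 0 and 1, respectively. They are distributed as in Step 1, and $\tilde f(\mathbf 1_T)=G_T(b,a)$. So the given values are exactly the answers the algorithm needs for $d=1$. In the coordinates $(x_i-a_i)/(b_i-a_i)$, the points $a,b$ become $\mathbf 0,\mathbf 1$, and $g$ becomes the multilinear extension of $\tilde f$. Interpolation and evaluation can be carried out in these coordinates without knowing $a$ or $b$. ∎

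## B Proof of Theorem 2

### B.1 General facts

Fix a $k$-set $S$. By attaching dummy leaves, we may assume that every variable labels a leaf in each tree tensor network. Call a leaf *marked* if its label lies in $S$.

**Cutting a tree.** Delete $t$ edges of a rank-$r$ network, and expand the vector on each deleted edge in the standard basis. By multilinearity, the output is a sum of at most $r^t$ products. Each product has one factor per component, depending only on the labels in that component.

If at least $\ell\ge1$ marked leaves remain, take a lowest node with at least $\ell$ of them below it. Its remaining subtree has between $\ell$ and $2\ell$ marked leaves. We call its removal *cutting an $\ell$-piece*.

**Products.** A polynomial *factors over* a partition $P_1,\dots,P_t$ of $S$ if it is a product whose $j$th factor involves no variable of $S\setminus P_j$. For a split $S=A\sqcup B$, put $\iota(P)=\big||P\cap A|-|P\cap B|\big|$. The box matrix of such a polynomial is a Kronecker product. Its rank is at most
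$$\prod_j2^{\min(|P_j\cap A|,\,|P_j\cap B|)}=2^{k/2-\sum_j\iota(P_j)/2}.\tag{5}$$

**Random splits.** Place each element of $S$ in $A$ or $B$ by an independent fair coin. The values $\iota(P_j)$ are then independent. For nonempty $P$ and an integer $\tau\ge1$,
$$\Pr[\iota(P)=0]\le\tfrac12,\qquad \Pr[\iota(P)<\tau]\le\tau/\sqrt{|P|}.\tag{6}$$
The second bound holds because the event involves at most $\tau$ values of $|P\cap A|$, each of probability at most $|P|^{-1/2}$. We also use Hoeffding's inequality: among $t$ independent events of probability at least $1/2$, fewer than $t/4$ occur with probability at most $e^{-t/8}$.

**Lemma 3.** *Let $k$ be even and let $g$ be a sum of at most $s$ terms. Suppose that, under a random split, the box matrix of each term has rank less than $2^{k/2}/s$, except with probability less than $1/(s(k+1))$. Then $S$ contains a deficient pair.*

*Proof.* We have $|A|=k/2$ with probability at least $1/(k+1)$. By a union bound, some such split satisfies all the rank bounds. The box matrix of $g$ then has rank less than $2^{k/2}$. ∎

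### B.2 Tree tensor networks

**(a)** Cut one $h$-piece. Let $A$ be the set of its marked labels, and let $B=S\setminus A$. Both sets have at least $h$ elements, and the box matrix has rank at most $r<2^h$.

**(b)** There are at most $ck$ marked leaves. Cut $\ell$-pieces with $\ell=k/(4c)$ for as long as possible. This deletes at most $4c^2$ edges. It leaves at most $5c^2$ components, each with at most $k/(2c)$ marked leaves.

Assign to each variable in $S$ a list of $c$ components, with repetition allowed, that together contain all its leaves. Some list is shared by a set $A$ of at least $k/(5c^2)^c=4c^2h$ variables. The components in this list contain at most $k/2$ marked leaves. Hence the set $B$ of variables in $S$ that are absent from these components has size at least $k/2\ge4c^2h$. No component meets both $A$ and $B$. The box matrix therefore has rank at most $r^{4c^2}<2^{4c^2h}$.

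**(c)** Put $\tau=16h$, $\ell=4\tau^2$ and $k=2\ell t$. Choose $t=O(\log(2sh))$ so that $s(k+1)e^{-t/8}<1$. In each tree, cut $t$ successive $\ell$-pieces.

By (6), the marked labels of each piece have imbalance at least $\tau$ with probability at least $1/2$. Except with probability $e^{-t/8}$, this holds for at least $t/4$ pieces of a given tree. By (5), the box matrix of that network then has rank at most
$$r^t\,2^{k/2-\tau t/8}\le2^{k/2-t}<2^{k/2}/s.$$
Lemma 3 applies.

### B.3 Sum-product networks

**(d)** Choose an even $t=O(\log 2s)$ such that $k=t^{\Delta+1}$ satisfies $s(k+1)2^{-t/8}<1$.

Consider a node of product depth at most $j$. Let $U\subseteq S$ contain the part of its scope in $S$, with $|U|\ge t^{j+1}$. We claim that the node computes a sum of terms, at most one per leaf below it, each factoring over a partition of $U$ into at least $t$ nonempty parts. We argue by induction on the tree.

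- At a leaf, use the partition into singletons.
- At a sum node, apply the claim to every child with the same $U$.
- At a product node, divide $U$ among the children so that each receives its own variables in $S$. If at least $t$ shares are nonempty, one term suffices. Otherwise some share has at least $t^j$ elements. Apply the claim to that child and multiply by the other children.

Apply the claim at the root with $U=S$. By (5), (6) and Hoeffding's inequality, each term has rank at most $2^{k/2-t/8}$, except with probability $e^{-t/8}$. Lemma 3 applies.

**(e)** Put $t=\lceil\sqrt{\log_2s}\rceil+7$ and $k=2^{6t}$. Make all product nodes binary, and expand from the root with $U=S$.

- At a sum node, expand every child.
- At a product node, divide $U$ as in (d). Keep the child with the smaller share as a factor, and expand the other.
- At a leaf, split off singletons one at a time.

This gives at most $s$ terms. Each term comes with a decreasing chain of sets from $S$ to a singleton, in which each set has at least half the size of its predecessor. The term factors over the successive differences and the final singleton.

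Let $V_0=S$, and let $V_j$ be the first set in the chain of size at most $|V_{j-1}|/2$. Then $|V_j|>|V_{j-1}|/4$. The term factors over $V_t$ and the parts $V_{j-1}\setminus V_j$ for $1\le j\le t$. Each of these $t$ parts has size at least $k4^{-(t-1)}/2\ge2^{4t}$.

By (6), they all have imbalance less than $2^t$ with probability at most $2^{-t^2}$. Otherwise, (5) bounds the rank by $2^{k/2-2^{t-1}}$. Our choice of $t$ gives $2^{t-1}\ge t^2>\log_2s+6t+1$, so Lemma 3 applies. ∎

## C Proof of Theorem 3

### C.1 Notation and lemmas

For a real matrix $M$ and $\lambda>0$, define the ridge loss of removing its last row by
$$\mathcal L_\lambda(M)=\min_{w:\,w_{\rm last}=1}\big(\|M^\top w\|^2+\lambda^2\|w\|^2\big)^{1/2}.$$
Call $M$ *$(\lambda,L)$-prunable* if both $\mathcal L_\lambda(M)$ and $\mathcal L_\lambda(M^\top)$ are at most $L\lambda$. This can be checked by solving two linear systems. It implies $L\ge1$, and it persists when $\lambda$ increases.

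If $\|M'-M\|_F\le\lambda$, then $\|M'^\top w\|\le\|M^\top w\|+\lambda\|w\|$, and likewise for the transposes. Hence
$$M\text{ is }(\lambda,L)\text{-prunable}\ \Longrightarrow\ M'\text{ is }(\lambda,2L)\text{-prunable}.\tag{7}$$

**Lemma 4.** *Let $M$ be $(\lambda,L)$-prunable. Suppose its entries other than the corner $\mu$ are given with total Frobenius error at most $\lambda$. Then (3), computed from these entries, differs from $\mu$ by at most $14L^2\lambda$.*

*Proof.* Let $Q,u,v$ be the given blocks. By (7), together with the true corner they form a $(\lambda,2L)$-prunable matrix. Thus
$$u=Q^\top\alpha+e_1,\qquad \mu=\alpha^\top v+e_0,\qquad v=Q\beta+e_2,$$
where $\|\alpha\|,\|\beta\|\le2L$ and $|e_0|,\|e_1\|,\|e_2\|\le2L\lambda$.

Put $K=Q^\top(QQ^\top+\lambda^2I)^{-1}$. The singular value decomposition gives
$$\|KQ\|\le1,\quad\|I-QK\|\le1,\quad\|K\|\le\frac1{2\lambda},\quad\|(I-QK)Q\|\le\frac\lambda2.$$
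Hence $\|Kv\|\le3L$ and $\|(I-QK)v\|\le3L\lambda$. It follows that
$$|u^\top Kv-\mu|=\big|\alpha^\top(QK-I)v+e_1^\top Kv-e_0\big|\le6L^2\lambda+6L^2\lambda+2L\lambda\le14L^2\lambda.\qquad∎$$

**Lemma 5.** *Let $0<p<1$, $R=2^kD$ and $L=2^{k/2}(16n/p)^R$. With probability at least $1-p$ over a uniform point of $[-1,1]^{2n}$, the matrix of a deficient candidate is $(\lambda,L)$-prunable for all $\lambda>0$.*

*Proof.* We use the Remez inequality of Brudnyi and Ganzburg [1973]. For a polynomial $P$ of degree at most $R$, a convex body $V\subset\mathbb R^m$ and a set $E\subseteq V$ of positive measure, it states that
$$\sup_V|P|\le\big(4m\operatorname{vol}V/\operatorname{vol}E\big)^R\sup_E|P|.$$
Apply it to $w_A$ from Lemma 1, with $m=2n$. It shows that $|w_A|<(p/16n)^R$ with probability at most $p/2$. Otherwise $w/w_A$ is a left null vector with last coordinate 1 and norm at most $L$. The same argument applies to columns. ∎

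### C.2 Proof of Theorem 3

Set
$$\gamma=\frac{\delta}{12(D+1)n^k},\quad N'=\Big\lceil\frac1\gamma\ln\frac{3(3n)^k}{\delta}\Big\rceil,\quad p=\frac{\delta}{3N'n^k},\quad\lambda_0=2^{k/2}\eta,$$
and take $L$ from Lemma 5.

**Selecting candidates.** Query each candidate matrix at $N'$ independent uniform points of $[-1,1]^{2n}$. Each observed matrix has Frobenius error at most $\lambda_0$. Accept the candidate if all its observed matrices are $(\lambda_0,2L)$-prunable. By Lemma 5 and (7), every $S$ has an accepted candidate, except with probability $n^kN'p=\delta/3$. Select one for each $S$.

Call a candidate *bad* if its true matrix at a uniform point fails to be $(\lambda_0,4L)$-prunable with probability greater than $\gamma$. By (7), a bad candidate is accepted with probability at most $(1-\gamma)^{N'}$, whatever errors the oracle chooses. Hence no bad candidate is accepted, except with probability $\delta/3$. Condition on the success of both selection events.

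**Running the network.** Now draw $a,\xi\in[-1,1]^n$ uniformly and independently. For $|T|<k$, interpolate $G_T(\cdot,a)$ using $d+1$ equally spaced nodes in $[-1,1]$ per coordinate. Each univariate Lagrange polynomial is bounded by $d^d$ on this interval. So the error on the cube is at most
$$E_{k-1}=(d+1)^{(d+1)k}\eta.$$
For $j=k,\dots,n$, compute the nodes with $|T|=j$ by (3), using $\lambda_j=2^{k/2}E_{j-1}\ge\lambda_0$. Here
$$E_j=14(4L)^2\lambda_j=224\cdot2^{k/2}L^2E_{j-1}.$$

Call an input $z$ *good* if every selected matrix is $(\lambda_0,4L)$-prunable at $(z,a)$. At a good input, Lemmas 2 and 4 show by induction that all nodes of size at most $j$ have error at most $E_j$. In particular, the network outputs $g(z)$ to within $E_n$. A uniform pair $(z,a)$ fails to be good with probability at most $n^k\gamma$.

**Reaching every input.** Given $x$, run the network at the points $z_j=x+\theta_j(\xi-x)$, where $\theta_j=1-j/(nD)$ and $0\le j\le D$. Let $\hat g(x)$ be the Lagrange extrapolation of these outputs to $\theta=0$.

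Each $z_j$ lies in the cube and is independent of $a$. Its density relative to the uniform law is at most $(1-1/n)^{-n}\le4$. So all the $z_j$ are good, except with probability $4(D+1)n^k\gamma=\delta/3$. The restriction of $g$ to the line has degree at most $D$, and each extrapolation weight has magnitude at most $(nD)^D$. Therefore, with overall probability at least $1-\delta$,
$$|\hat g(x)-g(x)|\le(D+1)(nD)^D\big(224\cdot2^{k/2}L^2\big)^n(d+1)^{(d+1)k}\,\eta.$$
Since $\log L=O(2^kk\,nd\log(nd/\delta))$, this is at most $\varepsilon$ for a sufficiently large $C_0$. The time bounds follow from the number of candidates, the value of $N'$ and the size of $\mathcal T$. ∎

## D Proof of Theorem 4

By Barrington's theorem [1989], every Boolean formula of polynomial size is computed by an oblivious branching program of width 5 and polynomial length. After inserting identity steps, the program for $F_\kappa$ reads $u_1,\dots,u_m$ in order in each of $\ell$ rounds. Here $\ell\ge2$ is polynomial in $m$ and does not depend on $\kappa$.

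**The target.** Take $n=\ell m^2$ variables, divided into public classes $V_1,\dots,V_m$ of size $\ell m$. Partition each $V_i$, secretly and uniformly at random, into groups $V_{i,1},\dots,V_{i,\ell}$ of size $m$.

The target $f$ outputs 0 if its input is nonconstant on some group. Otherwise it runs the program, using the common value on $V_{i,j}$ in place of $u_i$ in round $j$. To compute $f$, read the groups in program order. It suffices to store either a rejection flag, or the program state together with the first bit of the current group. Thus $f$ has a read-once program of width $1+5\cdot2=11$.

Let $\operatorname{Enc}(u)$ be the input that equals $u_i$ throughout $V_i$, so that $f(\operatorname{Enc}(u))=F_\kappa(u)$. The input distribution is that of $\operatorname{Enc}(u)$ for uniform $u$.

**Simulating queries.** Given an oracle for a function $F$, answer examples and queries of the form $\operatorname{Enc}(u)$ with $F(u)$. Answer all other queries with 0. This simulation does not use the secret partitions, so its queries are independent of them.

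Consider a query outside the range of $\operatorname{Enc}$. It is nonconstant on some $V_i$. It can be constant on every group of $V_i$ only if it has $jm$ ones there for some $0<j<\ell$. In that case, this happens with probability
$$\binom\ell j\Big/\binom{\ell m}{jm}\le\binom\ell j^{1-m}\le2^{1-m}.$$
Hence, when $F=F_\kappa$, the simulation agrees with a true run of a polynomial-time learner, except with probability $\operatorname{poly}(m)2^{-m}$.

**The distinguisher.** Suppose the stated learner exists. Run it in the simulation within its time bound, obtaining $\hat f$. Draw a fresh uniform $u$, and accept if $\hat f(\operatorname{Enc}(u))=F(u)$.

For $F=F_\kappa$, the acceptance probability is at least $0.81-o(1)$. For a uniformly random function it is at most $1/2+o(1)$, since $u$ was seen earlier with probability $o(1)$. This contradicts Assumption 1. ∎
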